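\documentclass{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{property}{Property}

\newcommand{\mS}{\mathcal S}
\newcommand{\mA}{\mathcal A}
\newcommand{\mG}{\mathcal G}
\newcommand{\mI}{\mathcal I}
\newcommand{\mE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\title{On the Minimax Sample Complexity of Turn-based Zero-sum\\ Markov Games with Smooth Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
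We study how many simulated transitions are needed to solve a turn-based zero-sum game on $[0,1]^d$ with $A\ge2$ actions and effective horizon $H=1/(1-\gamma)$. For deterministic games with an $L$-Lipschitz equilibrium value, Shah, Somani, Xie and Xu placed the answer between $\widetilde\Omega(\eps^{-(d+2)})$ and $\widetilde O(\eps^{-(d+4)})$. We show that for small accuracy $\eps$ and failure probability $\delta$ it is
\[
\Theta\Big(A\,L^d\,H^{d+2}\,\eps^{-(d+2)}\log\frac{L}{\eps\delta}\Big),
\]
with constants that depend only on $d$. We obtain equally sharp results for stochastic transitions and for all H\"older exponents $\beta\in[1,2]$. For $\beta>2$ we attain the optimal rate $\eps^{-(2+d/\beta)}\log(1/\eps)$, with the best power of $H$ that non-adaptive sampling allows. Rewards and transitions need not be continuous. When the optimal Q-function is smooth, finding an $\eps$-Nash policy is as hard as estimating the value to accuracy $\eps/H$, in contrast with finite games.
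\end{abstract}

\section{Introduction}

AlphaGo Zero \cite{agz} learned to play Go by alternating between search and regression. Shah, Somani, Xie and Xu \cite{ssxx} abstracted this loop into the Explore-Improve-Supervise (EIS) method and analyzed it for turn-based games with a continuous state space. With deterministic transitions and a Lipschitz equilibrium value on $[0,1]^d$, their instance reaches accuracy $\eps$ after $O(\eps^{-(d+4)}\log^4(1/\eps))$ transitions \cite[Theorems 8 and 14]{ssxx}. Their lower bound has order $\eps^{-(d+2)}\log(1/\eps)$ \cite[Theorem 4]{ssxx}.

The exponent of $\eps$ is only part of this gap. The lower bound uses discount factor zero and independent uniform states, so it measures the difficulty of regression alone. Discretization methods make an error at every step of the horizon. They therefore refine the grid by a factor $H$ in each coordinate, at a cost of $H^d$. A regression argument cannot tell whether this cost is necessary.

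\medskip\noindent{\bf Our Contributions.}
Suppose that $V^*$ or $Q^*$ is H\"older smooth with exponent $\beta\ge1$ and constant $L$. Let $B=1$ for deterministic transitions, and otherwise let $B\ge1$ bound the oscillation of $V^*$. Define
\begin{equation}\label{eq:rates}
N(\eps)=A\Big(\frac{LH}{\eps}\Big)^{d/\beta}\frac{BH^2}{\eps^2},
\qquad
\overline N(\eps)=N(\eps)\,H^{d\max\{0,\,1/2-1/\beta\}}.
\end{equation}
These coincide for $\beta\le2$.

First, we give a version of EIS that estimates $V^*$ uniformly within $\eps$ from $O(\overline N(\eps)\log\frac{AHL}{\eps\delta})$ transitions (Theorem~\ref{thm:upper}). High-order regression can amplify errors by a constant factor at each iteration. We use an interpolant of arbitrary order whose amplification factor is at most $1+1/(2H)$.

Second, we prove that every algorithm, however it chooses its queries, needs $\Omega(N(\eps)\log\frac{L}{\eps\delta})$ transitions (Theorem~\ref{thm:lower}). In particular, the factor $H^d$ in the Lipschitz case is necessary, even with two actions and known deterministic dynamics. For non-adaptive algorithms, $N$ can be replaced by $\overline N$.

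Third, for smooth $Q^*$, the same upper and lower bounds govern $\eps$-Nash policies once $\eps$ is replaced by $\eps/H$.

The bounds match up to constants, for small $\eps$, when $\beta\le2$ (Corollary~\ref{cor:minimax}). For $\beta>2$ we do not determine the best power of $H$ available to adaptive algorithms.

\medskip\noindent{\bf Related Work.}
For finite Markov decision processes (MDPs), the optimal number of samples per state-action pair is $H^3/\eps^2$ up to logarithms \cite{amk}. The same rate is known for finite turn-based games, for policies as well as values \cite{swyy,cy}. Zurek and Chen \cite{zc24,zc26} replaced one factor $H$ by a span parameter in finite MDPs, and obtained the sharp logarithm for non-adaptive sampling. Our factor $BH^2/\eps^2$ is the counterpart of their rate.

For continuous MDPs with Lipschitz rewards and transition densities, Shah and Xie \cite{sx} obtained $\widetilde O(H^{d+7}\eps^{-(d+3)})$ from a single trajectory. Zhao and Lai \cite{zl} improved this to $\widetilde O(H^{d+2}\eps^{-(d+2)})$. Regret bounds under a Lipschitz $Q^*$ appear in \cite{ss,sby} and, with a nearly matching lower bound for noiseless systems, in \cite{ynw}. Maran et al.\ \cite{mmpr} obtained the exponent $2+d/\beta$ when the Bellman operator preserves smoothness, with a constant exponential in the horizon. A polynomial dependence is known when that operator smooths bounded functions \cite{mmpr2}.

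Chow and Tsitsiklis \cite{ct} gave tight complexity bounds when a Lipschitz model can be evaluated exactly. Recently, Belomestny \cite{bel} considered the value at one state for a class of MDPs with Lipschitz rewards. He showed that the \emph{logarithm} of the query complexity has order $\min\{d,H\}\log(H/\eps)$.

\medskip\noindent{\bf Comparison with Prior Work.}
The exponent $d+2$ of $1/\eps$ is thus already known for Lipschitz MDPs. To our knowledge, the following are new even for MDPs: the matching lower bound in $A,L,H,\eps,\delta$ jointly; the rate for every $\beta$, polynomial in $H$, from smoothness of the optimal value alone; and the sharp cost of a policy.

Several of our tools have precedents. Stability of value iteration under averaging is due to \cite{gordon,tvr}, and almost monotone schemes are familiar in numerical control \cite{warin}. Our interpolant is a Boolean sum of two projectors in the sense of \cite{wjgordon}. Our quadratic supersolution is a form of the total-variance argument of \cite{amk} that treats both players at once. The non-adaptive lower bound adapts Zanette's idea of hiding the reward in a small cap \cite{zanette}. An adaptive learner can find that cap by following the transitions, so our main lower bound uses a different construction.

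\medskip\noindent{\bf Organization.}
Section~\ref{sec:games} sets up the problem. Sections~\ref{sec:alg} and~\ref{sec:prop} describe the algorithm and the conditions on its modules. Section~\ref{sec:main} states the general guarantees and the lower bound, and Section~\ref{sec:inst} gives the optimal instance. The appendices contain the proofs.

\section{Turn-based Markov Games and Nash Equilibrium}\label{sec:games}

\subsection{The Game and the Sampling Model}

The state space $\mS=[0,1]^d$ is partitioned into known Borel sets $\mS_1$ and $\mS_2$, controlled by the maximizer and the minimizer. The action set is $\mA=\{1,\dots,A\}$ with $A\ge2$. The discount factor is $\gamma\in[1/2,1)$, and $H=1/(1-\gamma)$.

A query $(s,a)$ to the simulator returns an independent draw of a reward in $[-1,1]$ and a next state $S'$. We write $r(s,a)$ for the mean reward and $Pf(s,a)=\E f(S')$. Algorithms may be randomized, halt almost surely, and have jointly measurable outputs. An algorithm is \emph{non-adaptive} if it draws its list of queries before seeing any answer.

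The symbol $\|\cdot\|$ denotes the supremum norm, for functions and for vectors. Positive constants $c,C,c_i,C_i$ depend only on $d$ and $\beta$.

\subsection{Nash Equilibrium}

Let $(\opt Q)(s)$ be $\max_aQ(s,a)$ on $\mS_1$ and $\min_aQ(s,a)$ on $\mS_2$. The equilibrium values are the unique bounded solution of
\begin{equation}\label{eq:bellman}
Q^*=r+\gamma PV^*,\qquad V^*=\opt Q^*,
\end{equation}
and both are bounded by $H$. Let $V_{\pi_1,\pi_2}$ be the discounted return of a pair of policies.

\begin{defn}
A stationary, possibly randomized, pair $(\pi_1,\pi_2)$ is \emph{$\eps$-Nash} if $V_{\pi_1,\pi_2'}\ge V^*-\eps$ and $V_{\pi_1',\pi_2}\le V^*+\eps$ at every state, for all $\pi_1',\pi_2'$.
\end{defn}

The Boltzmann policy of $Q$ at temperature $\tau$ is proportional to $e^{Q(s,a)/\tau}$ on $\mS_1$ and to $e^{-Q(s,a)/\tau}$ on $\mS_2$. As in \cite{ssxx}, $P^*_\tau$ denotes that of $Q^*$.

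\subsection{Smoothness Classes}

Write $\beta=k+\alpha\ge1$ with $k$ an integer and $\alpha\in(0,1]$. For $f\in C^k$, let $|f|_\beta$ be the least $L$ such that the partial derivatives of orders $1,\dots,k$ are bounded by $L$, and each partial derivative $g$ of order $k$ satisfies $|g(s)-g(s')|\le L\|s-s'\|^\alpha$. Thus $|f|_1$ is the Lipschitz constant.

\begin{defn}
Fix known parameters $\beta\ge1$, $L>0$ and $B\ge1$. Consider the games that have deterministic transitions or satisfy $\sup V^*-\inf V^*\le B$. Among them, $\mG_V$ consists of those with $|V^*|_\beta\le L$, and $\mG_Q$ of those with $|Q^*(\cdot,a)|_\beta\le L$ for all $a$.
\end{defn}

The instance in \cite{ssxx} concerns games in $\mG_V$ with $\beta=B=1$. With $B=\max\{1,\min\{dL,2H\}\}$, the class $\mG_V$ contains every game with $|V^*|_\beta\le L$.

\section{EIS with Stored Samples}\label{sec:alg}

The instance in \cite{ssxx} runs an accurate search at every training state and then averages many of the results, so it pays for noise reduction twice. We draw one batch of transitions and reuse it in every iteration.

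{\bf Exploration Module.} Choose a finite set $X\subset\mS$ and query each pair in $X\times\mA$ exactly $n$ times. Let $\hat r$ and $\hat P$ be the empirical mean reward and next-state distribution.

{\bf Improvement Module.} Given a function $V$ on $\mS$, return the table $\hat r+\gamma\hat PV$ on $X\times\mA$.

{\bf Supervised Learning Module.} Fix a linear map $\mI$ from $\R^X$ to bounded Borel functions on $\mS$. It acts on a table one action at a time, and on a function through its restriction to $X$. Given a table $q$, return
\[
\mE q=\mI(\opt q)\quad\text{for the class }\mG_V,\qquad
\mE q=\opt(\mI q)\quad\text{for the class }\mG_Q.
\]

The algorithm explores once, sets $q_0=0$, and iterates
\begin{equation}\label{eq:alg}
V_l=\mE q_l,\qquad q_{l+1}=\hat r+\gamma\hat PV_l.
\end{equation}
For $\mG_Q$ it also reports $Q_l=\mI q_l$. We write $q^*$ for the restriction of $Q^*$ to $X\times\mA$.

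\section{Properties of the Modules}\label{sec:prop}

\subsection{Supervised Learning Module}

One improvement step contracts errors by the factor $1-1/H$. We allow regression to give back half of this gain.

\begin{property}[Near-averaging]\label{p:avg}
$\mI=\Lambda+\Gamma$ for linear maps $\Lambda,\Gamma$ such that $\Lambda$ has nonnegative weights, $\Lambda\mathbf1=1$, $\Gamma\mathbf1=0$, and $\|\Gamma v\|\le\|v\|/(2H)$ for all $v\in\R^X$.
\end{property}

\subsection{Exploration Module}

The explored states must determine smooth functions. The iterates themselves need not be smooth.

\begin{property}[Resolution $\eta$]\label{p:res}
$\|\mI f-f\|\le\eta$ whenever $|f|_\beta\le L$.
\end{property}

\section{Main Results: Convergence, Sample Complexity and Lower Bound}\label{sec:main}

\subsection{Convergence Guarantee}

\begin{thm}\label{thm:conv}
Consider a game in $\mG_V$ or $\mG_Q$, and assume Properties~\ref{p:avg} and~\ref{p:res}. Let $\delta\in(0,1)$, $\iota=\log(4A|X|/\delta)$ and $n\ge64B\iota$. With probability at least $1-\delta$, for all $l\ge0$,
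\[
\|V_l-V^*\|\le4He^{-l/(2H)}+9H\eta+72H\sqrt{B\iota/n}.
\]
The same bound holds for $\|q_l-q^*\|$ and, on $\mG_Q$, for $\|Q_l-Q^*\|$.
\end{thm}

The proof applies concentration only to fixed functions of $V^*$. Reusing the samples therefore costs nothing.

\subsection{Sample Complexity}

\begin{prop}\label{prop:sample}
In Theorem~\ref{thm:conv}, let $0<\eps\le H$ and take
\[
\eta=\frac{\eps}{27H},\qquad n=\Big\lceil\frac{216^2BH^2\iota}{\eps^2}\Big\rceil,\qquad l\ge2H\log\frac{12H}{\eps}.
\]
The algorithm uses $A|X|n$ transitions, and with probability at least $1-\delta$ the errors in Theorem~\ref{thm:conv} are at most $\eps$. On $\mG_Q$, on the same event, the greedy policy of $Q_l$ is $2H\eps$-Nash, and the Boltzmann policy $\pi_l$ of $Q_l$ satisfies $D_{\rm KL}(\pi_l(\cdot|s)\,\|\,P^*_\tau(\cdot|s))\le\eps^2/(2\tau^2)$ for all $s$.
\end{prop}

\subsection{A Minimax Lower Bound}

\begin{thm}\label{thm:lower}
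Let $\beta\ge1$, $1\le B\le\min\{2H,\max\{1,L\}\}$, $0<\eps\le c\min\{1,L\}$ and $0<\delta\le1/8$. Fix one of the following tasks:
\begin{enumerate}
\item[(a)] output $\hat V$ with $\|\hat V-V^*\|\le\eps$;
\item[(b)] output an $H\eps$-Nash policy.
\end{enumerate}
Suppose an algorithm succeeds with probability at least $1-\delta$ on every game in $\mG_V\cap\mG_Q$. Then on some such game its expected number of queries is at least
\[
c\,N(\eps)\log\frac{L}{\eps\delta}.
\]
If the algorithm is non-adaptive, $N$ can be replaced by $\overline N$. When $B=1$, it suffices that the algorithm succeed on games with deterministic transitions.
\end{thm}

The hard games hide a reward of order $\eps/H$ in a patch of width about $(\eps/(LH))^{1/\beta}$. A player who knows the patch can walk to it in $O(H)$ steps and stay there. The value then rises by order $\eps$ over a much wider region, and so remains smooth. The learner must nevertheless inspect the patches one by one. The minimizer has no effective choice in these games, so the theorem also holds for MDPs.

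\section{Implementation: An Optimal Instance of the Modules}\label{sec:inst}

{\bf Exploration Module: A Uniform Grid.} Take $X=\{0,h,2h,\dots,1\}^d$, where $1/h$ is an integer.

\medskip
{\bf Supervised Learning Module: Two-scale Interpolation.} Let $\Lambda$ be multilinear interpolation on the grid. For $\beta\le2$, set $\Gamma=0$.

For $\beta>2$, group the cells into blocks of side $w=mh$, where $m$ is a multiple of $k$ and $1/w$ is an integer. For a closed block $D$, let $\Pi_Dv$ be the polynomial of degree at most $k$ in each variable that agrees with $v$ on the subgrid of $D$ with spacing $w/k$. Set
\[
\Gamma v=\Pi_Dv-\Lambda\Pi_Dv\quad\text{on }D.
\]
Points shared by several blocks are assigned to the first one in a fixed order. The term $\Gamma$ corrects the error that $\Lambda$ makes on polynomials. Its norm is $O(m^{-2})$, so $m$ of order $\sqrt H$ suffices.

\begin{prop}\label{prop:interp}
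For $0<\eta\le L/H$, the parameters can be chosen so that Properties~\ref{p:avg} and~\ref{p:res} hold and
$|X|\le C(L/\eta)^{d/\beta}H^{d\max\{0,1/2-1/\beta\}}$.
\end{prop}

{\bf Sample Complexity of the Instance.} Substituting Proposition~\ref{prop:interp} into Proposition~\ref{prop:sample} gives the upper bound.

\begin{thm}\label{thm:upper}
Let $\beta\ge1$, $0<\eps\le\min\{L,H\}$ and $\delta\in(0,1)$. On $\mG_V$ and on $\mG_Q$, the non-adaptive algorithm \eqref{eq:alg} achieves the guarantees of Proposition~\ref{prop:sample} with at most
\[
C\,\overline N(\eps)\log\frac{AHL}{\eps\delta}
\]
transitions.
\end{thm}

If $\eps\delta\le L/(AH)$, the logarithms in Theorems~\ref{thm:lower} and~\ref{thm:upper} differ by a factor of at most two. This yields the following characterization.

\begin{cor}\label{cor:minimax}
Let the parameters be as in Theorem~\ref{thm:lower}, with $\eps\delta\le L/(AH)$. Consider estimating $V^*$ within $\eps$ on $\mG_V$ or $\mG_Q$, or finding an $H\eps$-Nash policy on $\mG_Q$. For $1\le\beta\le2$, each problem has minimax sample complexity
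\[
\Theta\Big(N(\eps)\log\frac{L}{\eps\delta}\Big).
\]
For every $\beta\ge1$, each has non-adaptive minimax sample complexity $\Theta(\overline N(\eps)\log\frac L{\eps\delta})$.
\end{cor}

For $\beta=1$ and small $\eps$, the complexities are therefore $AL^d\eps^{-(d+2)}\log\frac{L}{\eps\delta}$ times the following factors.
\begin{center}
\begin{tabular}{lll}
\hline
Task and assumption & Transitions & Factor\\
\hline
value within $\eps$, Lipschitz $V^*$ & deterministic & $H^{d+2}$\\
value within $\eps$, Lipschitz $V^*$ & arbitrary & $H^{d+2}(1+\min\{L,H\})$\\
$\eps$-Nash policy, Lipschitz $Q^*$ & deterministic & $H^{2d+4}$\\
$\eps$-Nash policy, Lipschitz $Q^*$, $L\ge H$ & arbitrary & $H^{2d+5}$\\
\hline
\end{tabular}
\end{center}

{\bf General State Spaces.} The proof of Theorem~\ref{thm:conv} uses no geometry. If $V^*$ is $L$-Lipschitz on a compact metric space, as allowed in \cite{ssxx}, take $X$ to be an $(\eta/L)$-net, $\Lambda$ the nearest neighbor rule, and $\Gamma=0$.

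This also recovers the policy guarantee of \cite{ssxx} under their additional assumption that $P^*_\tau$ is $L_p$-Lipschitz. At $s$, play the Boltzmann policy of $q_l$ at the nearest $x\in X$. Its log-likelihood ratio to $P^*_\tau(\cdot|x)$ is at most $2\eps/\tau$. Its divergence from $P^*_\tau(\cdot|s)$ is thus at most $2\eps/\tau+L_p\eta/(L\inf P^*_\tau)$, which is linear in $\eps$. The iterates are bounded by $H$ when $\Gamma=0$, so taking $\delta=\eps/(2H)$ gives bounds in expectation.

\section{Conclusion}

For $1\le\beta\le2$, a uniform grid with stored samples is minimax optimal jointly in the accuracy, confidence, horizon, smoothness constant and number of actions. Greater smoothness continues to improve the exponent of $\eps$. Under non-adaptive sampling, however, the horizon factor in the grid size stops improving at $H^{d/2}$. For adaptive sampling with $\beta>2$, our results place this factor between $H^{d/\beta}$ and $H^{d/2}$, and its exact order remains open. We have not optimized the dependence of the constants on $d$ and $\beta$.

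\appendix

\section{Preliminary Facts}\label{app:facts}

{\bf Fixed points.} If $T$ is a $\rho$-contraction with fixed point $\bar q$, then $\|q-\bar q\|\le\|Tq-q\|/(1-\rho)$. Suppose $T$ is monotone and $T(q+t)=Tq+\gamma t$ for constants $t$. Then $T$ is a $\gamma$-contraction, and iterating $Tq\le q+\zeta$ gives $\bar q\le q+H\zeta$.

{\bf Exponential moments.} If $\E Y=0$ and $|Y|\le1$, then $\E e^Y\le e^{\Var Y}$, because $e^y\le1+y+y^2$ on $[-1,1]$.

{\bf Change of measure.} Suppose the answer distributions of two games agree outside a set $W$ of queries, and that on $W$ the KL divergence of the first from the second is at most $\mathsf d$. Let $n_W$ be the number of queries an algorithm makes in $W$. For any event $E$ determined by its run,
\begin{equation}\label{eq:com}
\mathsf d\,\E[n_W]\ge\Prob(E)\log\frac1{\Prob'(E)}-\log2,
\end{equation}
where $\Prob,\E$ refer to the first game and $\Prob'$ to the second. This is the chain rule for KL divergence followed by data processing; compare \cite[Lemma 1]{kcg}. For Bernoulli laws we use $D_{\rm KL}(p\|p')\le(p-p')^2/(p'(1-p'))$.

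{\bf H\"older norms.} On $\R^d$, the norm $\|f\|+|f|_\beta$ is submultiplicative up to a constant, by the product rule. If the derivatives of $g$ of orders $1,\dots,k+1$ are bounded by $K$, and $m\ge1$, then
\begin{equation}\label{eq:scale}
|g(m\,\cdot)|_\beta\le2dKm^\beta.
\end{equation}
This is immediate for $k=0$. For $k\ge1$, a derivative of order $k$ changes by at most $Km^k\min\{2,dmt\}\le2dKm^\beta t^\alpha$ over distance $t$.

\section{Proof of Theorem~\ref{thm:conv}}

Let $Tq=\hat r+\gamma\hat P\mE q$. The map $\opt$ is nonexpansive, so $T$ is a contraction with factor $\gamma(1+\frac1{2H})\le1-\frac1{2H}$. Its fixed point $\hat q$ satisfies $\|\hat q\|\le2H\|\hat r\|\le2H$. Hence $\|q_l-\hat q\|\le2He^{-l/(2H)}$.

Property~\ref{p:res} gives $\|\mE q^*-V^*\|\le\eta$, and each error in the theorem is at most $2\|q_l-q^*\|+\eta$. It therefore suffices to prove that, with probability at least $1-\delta$,
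\begin{equation}\label{eq:goal}
\|\hat q-q^*\|\le2H\zeta,\qquad\zeta=2\eta+18\sqrt{B\iota/n}.
\end{equation}

By Hoeffding's inequality, $\|\hat r-r\|\le\sqrt{2\iota/n}$ on $X\times\mA$, except with probability $\delta/2$. We work on this event. If transitions are deterministic, then $\hat P=P$ and $\|Tq^*-q^*\|\le\eta+\sqrt{2\iota/n}$, which proves \eqref{eq:goal}. Assume from now on that $\sup V^*-\inf V^*\le B$.

\medskip\noindent{\bf Step 1. Freezing the correction.}
Define
\[
\mE_0q=\Lambda(\opt q)+\Gamma V^*\quad\text{for }\mG_V,\qquad
\mE_0q=\opt(\Lambda q+\Gamma q^*)\quad\text{for }\mG_Q.
\]
The operator $T_0q=\hat r+\gamma\hat P\mE_0q$ is monotone and satisfies $T_0(q+t)=T_0q+\gamma t$. Let $\bar q$ be its fixed point. Property~\ref{p:avg} gives $\|Tq-T_0q\|\le\|q-q^*\|/(2H)$, so
\[
\|\hat q-\bar q\|\le H\|T_0\hat q-\hat q\|\le\tfrac12\|\hat q-q^*\|.
\]
Thus $\|\hat q-q^*\|\le2\|\bar q-q^*\|$.

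We will show $\bar q\le q^*+H\zeta$ outside a further event of probability $\delta/4$. Negating the rewards and exchanging the players gives $\bar q\ge q^*-H\zeta$ in the same way, and \eqref{eq:goal} follows.

\medskip\noindent{\bf Step 2. A concave change of scale.}
Let $f$ stand for $V^*$ in the case of $\mG_V$, and for any $Q^*(\cdot,a)$ in the case of $\mG_Q$. Since $\|f\|\le H$, we have $\|\Gamma f\|\le1/2$.

Fix a state $s_0$. Subtract $V^*(s_0)$ from all values and tables, and $(1-\gamma)V^*(s_0)$ from all rewards. This preserves the fixed-point equations and leaves $\bar q-q^*$, $\hat r-r$ and $\Gamma f$ unchanged. Now $|r|\le2$, $|V^*|\le B$ and $|Q^*|\le3B$. Put
\[
\lambda=\sqrt{\iota/(Bn)}\le\frac1{8B},\qquad\phi(t)=t-\lambda t^2.
\]
On $[-4B,4B]$ we have $|\phi'-1|\le8\lambda B\le1$, so $\phi$ is increasing and $2$-Lipschitz there. The functions $f$, $\Lambda f$ and $\mI f$ take values in this interval. Jensen's inequality, the bound on $\phi'-1$, and Property~\ref{p:res} give in turn
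\[
\Lambda\phi(f)+\Gamma f\le\phi(\Lambda f)+\Gamma f\le\phi(\mI f)+4\lambda B\le\phi(f)+2\eta+4\lambda B.
\]
An increasing function commutes with both $\max$ and $\min$. Hence, for either class,
\begin{equation}\label{eq:s2}
\mE_0\phi(q^*)\le\phi(V^*)+2\eta+4\lambda B.
\end{equation}

\noindent{\bf Step 3. Concavity absorbs the variance.}
Fix $(x,a)\in X\times\mA$. Let $p$ and $\sigma^2$ be the mean and variance of $V^*(S')$, and set $Z=\phi(V^*(S'))$. Then
\[
\E Z=\phi(p)-\lambda\sigma^2,\qquad\Var Z\le4\sigma^2,\qquad|Z-\E Z|\le4B.
\]
The exponential moment bound, applied to $Y=\lambda(Z-\E Z)/4$, yields
\[
\E\exp\big(\tfrac\lambda4(Z-\phi(p))\big)\le\exp\big(\tfrac14\lambda^2\sigma^2-\tfrac14\lambda^2\sigma^2\big)=1.
\]
By independence and Markov's inequality, except with probability $e^{-\iota}$,
\begin{equation}\label{eq:s3}
\hat P\phi(V^*)(x,a)\le\phi(p)+\frac{4\iota}{\lambda n}.
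\end{equation}
These exceptional events have total probability at most $\delta/4$.

\medskip\noindent{\bf Step 4. The supersolution.}
At $(x,a)$ we have $q^*=r+\gamma p$, and so
\[
r+\gamma\phi(p)-\phi(q^*)=\lambda\big((r+\gamma p)^2-\gamma p^2\big)\le\lambda(r^2+2|rp|)\le8\lambda B.
\]
Combining this with \eqref{eq:s2} and \eqref{eq:s3},
\[
T_0\phi(q^*)\le\phi(q^*)+2\eta+12\lambda B+\frac{4\iota}{\lambda n}+\sqrt{2\iota/n}\le\phi(q^*)+\zeta.
\]
Therefore $\bar q\le\phi(q^*)+H\zeta\le q^*+H\zeta$. \qed

\section{Proof of Proposition~\ref{prop:sample}}

Since $\eps\le H$, we have $n\ge64B\iota$. Each of the three terms in Theorem~\ref{thm:conv} is at most $\eps/3$.

The policy bound is the usual greedy argument \cite{sy}. On $\mS_1$ a greedy action satisfies $Q^*(s,a)\ge V^*(s)-2\eps$, and on $\mS_2$ every action does. Summing along a trajectory with discounting gives $V_{\pi_1,\pi_2'}\ge V^*-2H\eps$. The other inequality is symmetric.

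Finally, fix $s$ and let $g=\pm(Q_l-Q^*)(s,\cdot)/\tau$, with the sign of the player at $s$. Let $p_t\propto P^*_\tau(\cdot|s)e^{tg}$, so that $p_1=\pi_l(\cdot|s)$. Then $\frac d{dt}D_{\rm KL}(p_t\|p_0)=t\Var_{p_t}(g)\le t\eps^2/\tau^2$. Integrate over $[0,1]$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

We begin with a testing lemma for adaptive algorithms. For $\omega\in\{0,\dots,J\}^M$, the \emph{support} of $\omega$ is $\{j:\omega_j\ne0\}$.

\begin{lem}\label{lem:test}
Consider games indexed by $\omega\in\{0,\dots,J\}^M$ and disjoint sets of queries $W_{j,i}$, for $1\le j\le M$ and $1\le i\le J$. Suppose that changing $\omega_j$ from $0$ to $i$ changes the answer distributions only on $W_{j,i}$, where the divergence of the old law from the new is at most $\mathsf d$. Suppose an algorithm finds the support with probability at least $1-\delta\ge7/8$ for every $\omega$. Then for some $\omega$ its expected number of queries in $\bigcup W_{j,i}$ is at least
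\[
\frac{MJ}{4\mathsf d}\log\frac M{2\delta}.
\]
\end{lem}

\begin{proof}
Let $\omega$ have support of size $K=\lceil M/2\rceil$. For $j$ in the support, let $\omega^j$ be $\omega$ with entry $j$ set to zero, and let $E_j$ be the event that the output is the support of $\omega^j$. Then $\Prob_{\omega^j}(E_j)\ge7/8$. Under $\omega$ these events are disjoint errors, so $\sum_j\Prob_\omega(E_j)\le\delta$. By \eqref{eq:com} and Jensen's inequality,
\[
\frac1K\sum_j\mathsf d\,\E_{\omega^j}\big[n_{W_{j,\omega_j}}\big]\ge\frac78\log\frac K\delta-\log2\ge\frac12\log\frac M{2\delta}.
\]
Now draw $\omega$ uniformly among vectors with support size $K$, and draw $j$ uniformly from its support. Given $\omega^j$, the pair $(j,\omega_j)$ is uniform over $(M-K+1)J\ge MJ/2$ possibilities. The sets $W_{j,i}$ are disjoint. Hence the average of the left side is at most $2\mathsf d/(MJ)$ times the largest expected number of queries in their union.
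\end{proof}

Fix an even $C^\infty$ function $\chi$ that equals $1$ on $[-\frac12,\frac12]$, is positive exactly on $(-1,1)$, vanishes elsewhere, and is nonincreasing on $[0,\infty)$. For a vector $u$, write $\chi(u)=\prod_i\chi(u_i)$. We use repeatedly that $\log(1/\gamma)\le2/H$.

\medskip\noindent{\bf Step 1. The common layout.}
Set
\[
\mu=3\eps/c_0,\qquad w=(4C_0\mu/L)^{1/\beta},
\]
with $c_0,C_0$ as in conditions (C1) and (C2) below. Taking the constant $c$ in the theorem small makes $\mu$ and $w$ smaller than any required constant.

Let $\nu=2d+1$ and $\mS_1=\{s:s_1\le1/2\}$. Place $M\ge cw^{-d}$ \emph{sites} in $\mS$. A site consists of $\nu$ \emph{rooms} and one \emph{probe} in $\{s_1<1/2\}$, and one \emph{pit} in $\{s_1>3/4\}$. All of these are disjoint open cubes of side $2w$, each with a rescaled coordinate $u\in(-1,1)^d$. Room $\nu$ is the \emph{last room}. Transitions between cubes preserve $u$.

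Unless specified otherwise, every action at $s$ stays at $s$ and pays $(1-\gamma)U(s)$, for a function $U$ defined below that vanishes on $\mS_1$. Such states have value $U(s)$. In particular the origin has value zero.

We will propose a value at each remaining state and check \eqref{eq:bellman}, which identifies the proposal with $V^*$. Let $F_j(u)\in[0,\mu]$ be the proposed value in the last room of site $j$. Some actions in that room will be \emph{wagers}, each with an \emph{edge} $e\in[0,2\mu/H]$.

\emph{Wagers when $B=1$.} Set $U=0$ and $\gamma'=\gamma$. A wager stays in place and pays $\pm1$ with mean $e$. The pits are not used.

\emph{Wagers when $B>1$.} In this case $B\le\min\{L,2H\}$. Set
\[
b=c_1B,\quad U(s)=-b\,\chi(2s_1-2),\quad p=\frac1{2B},\quad
\kappa=\frac{\gamma p}{1-\gamma+\gamma p},\quad\gamma'=\gamma-\frac\kappa H,
\]
where $c_1\le1/4$ is small enough that $|U|_\beta\le L/2$. Note that $U=-b$ on the pits.

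In a pit, every action pays $-b(1-\gamma+\gamma p)$. It leads to the last room of the site with probability $p$, and otherwise stays in place. Substitution shows that $-b+\kappa F_j$ satisfies the Bellman equation there.

A wager pays $\gamma pb$. It leads to the pit with probability $p-\Delta$, and otherwise stays in place, where
\[
\Delta=\frac{e}{\gamma\,(b+(1-\kappa)F_j(u))}\le\frac{4\mu}{c_1BH}\le\frac p2.
\]
All these rewards lie in $[-1,1]$. Since $\gamma p(1-\kappa)=\kappa/H$, the Q-value of the wager is
\[
\gamma pb+\gamma F_j-\gamma(p-\Delta)\big(b+(1-\kappa)F_j\big)=\gamma'F_j+e.
\]

\emph{Summary of wagers.} In both cases a wager has Q-value $\gamma'F_j+e$, with $0<1-\gamma'\le2/H$. Its law at edge zero does not depend on $F_j$. The divergence of edge zero from edge $e$ is at most $2e^2$ in the first case and $8B\Delta^2$ in the second. Both are at most
\[
\mathsf d=C\eps^2/(BH^2).
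\]

\emph{Probes.} In the probe of site $j$, action $1$ pays $G_j(u)\in[0,\mu]$ and leads to the origin. The other actions pay zero and lead to the last room. The Q-values are $G_j$ and $\gamma F_j$, respectively.

\emph{Requirements on the rooms.} Steps 2 and 3 construct rooms depending on $\omega_j$, and functions $G_j$ not depending on $\omega$, with the following properties.
\begin{enumerate}
\item[(C1)] If $\omega_j=0$ then $F_j=0$. Otherwise $\gamma F_j\ge2G_j$. Moreover, $G_j\ge c_0\mu=3\eps$ on a nonempty open set $K_j$ that does not depend on $\omega$.
\item[(C2)] The function $G_j$, and the value and each Q-value in each room, take values in $[0,\mu]$. Extended by zero to $u\in\R^d$, each is smooth with $|\cdot|_\beta\le C_0\mu$.
\end{enumerate}
By (C1), the value of a probe is identically $G_j$ or identically $\gamma F_j$. Thus $V^*$ and each $Q^*(\cdot,a)$ equal $U$ plus a sum of smooth functions vanishing outside disjoint cubes. At most two summands contribute at any pair of points. The seminorm is therefore at most $L/2+2C_0\mu w^{-\beta}=L$. The oscillation of $V^*$ is at most $B/4+\mu\le B$. Hence all the games belong to $\mG_V\cap\mG_Q$.

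\medskip\noindent{\bf Step 2. Rooms that are hard for every algorithm.}
Let $m=64H^{1/\beta}$, and introduce the coordinates
\[
y_i=mu_i+\sgn(u_i)\log_\gamma\chi(u_i).
\]
Each $u_i\mapsto y_i$ is an increasing homeomorphism from $(-1,1)$ onto $\R$. Let $v_1,\dots,v_{2d}$ list the coordinate unit vectors and their negatives. The actions are as follows.
\begin{itemize}
\item In room $l$, action $1$ pays zero and leads to room $l+1$, where room $\nu+1$ means room $1$.
\item In room $l<\nu$, the other actions pay zero and move $y$ to $y+v_l$ within the room.
\item In room $\nu$, the other actions are wagers.
\end{itemize}

Let $Z=(16\mathbb Z)^d\cap[-m/4,m/4]^d$, so that $|Z|\ge H^{d/\beta}$. The nonzero values of $\omega_j$ are the pairs $(z,a)\in Z\times\{2,\dots,A\}$. Their number is $J\ge AH^{d/\beta}/2$.

If $\omega_j=0$, all edges are zero and all rooms have value zero. If $\omega_j=(z,a)$, wager $a$ has edge
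\[
(1-\gamma')F_j(u)\,\chi\big((y-z)/8\big),
\]
with $F_j$ given below, and the other wagers have edge zero. The law changes only on the set $W_{j,(z,a)}$ of queries of action $a$ in the last room with $\|y-z\|<8$. These sets are disjoint.

\emph{The values.} Mollify $|t|$ to obtain a smooth, nonnegative, $1$-Lipschitz function $\rho$ with $\rho(t)=|t|$ for $|t|\ge1$. Let $\theta(t)=\chi(\min\{t,0\}/4)$. This function is smooth and nondecreasing, vanishes for $t\le-4$, and equals $1$ for $t\ge-2$. For $x\in\R^d$ and $1\le l\le\nu$, define
\[
\Phi_l(x)=\sum_{i=1}^d\rho(x_i)+(\nu-l)+\nu\Big(1-\prod_{l'<l}\theta(\langle x,v_{l'}\rangle)\Big),
\]
and put $\Phi_{\nu+1}=\Phi_1$. One may think of $\Phi_l$ as a smoothed travel time to the reward. It has two properties.
\begin{enumerate}
\item[(i)] $1+\Phi_{l+1}(x)\ge\Phi_l(x)$. Equality holds if $l<\nu$ and $\langle x,v_l\rangle\ge-2$, or if $l=\nu$ and $\|x\|\ge4$.
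\item[(ii)] For $l<\nu$, $1+\Phi_l(x+v_l)\ge\Phi_l(x)$. Equality holds if $\langle x,v_l\rangle\le-2$.
\end{enumerate}
For (i), the difference of the two sides is $\nu\prod_{l'<l}\theta(\langle x,v_{l'}\rangle)$ when $l=\nu$, and is this quantity times $1-\theta(\langle x,v_l\rangle)$ when $l<\nu$.

For (ii), the move lowers $\sum_i\rho(x_i)$ by at most one. It increases no factor of the product, since $\langle v_l,v_{l'}\rangle\le0$ for $l'<l$. If $\langle x,v_l\rangle\le-2$, the sum falls by exactly one. The only factor that could then change belongs to $-v_l$, and it equals $1$ before and after the move.

We propose the value
\[
f_{l,z}(u)=\mu\,\gamma^{\Phi_l(y-z)}
\]
in room $l$, so that $F_j=f_{\nu,z}$. Action $1$ has Q-value $\gamma f_{l+1,z}$, and a move has Q-value $\gamma f_{l,z-v_l}$. The wagers have Q-values $\gamma'F_j$, except for wager $a$, which has
\[
\big[\gamma'+(1-\gamma')\chi((y-z)/8)\big]F_j.
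\]
By (i) and (ii), none of these exceeds the proposed value. In a room $l<\nu$, action $1$ or the move attains it. In room $\nu$, action $1$ attains it when $\|y-z\|\ge4$, and wager $a$ does otherwise. This verifies \eqref{eq:bellman}.

\emph{Condition (C2).} Let $\|z\|\le m/4+1$, a range that includes the shifted centers $z-v_l$. If $|u_i|\le1/2$, then $y_i=mu_i$. Otherwise $y_i-z_i$ and $mu_i-z_i$ have the same sign and modulus at least $15$, and their moduli differ by $\log_\gamma\chi(u_i)$. Consequently,
\begin{equation}\label{eq:factor}
f_{l,z}(u)=\mu\,\chi(u)\,\gamma^{\Phi_l(mu-z)},\qquad
\chi\big((y-z)/8\big)=\chi\big((mu-z)/8\big).
\end{equation}
The function $\Phi_l$ is nonnegative, and its derivatives of orders $1,\dots,k+1$ are bounded by $C$. Hence both $\gamma^{\Phi_l(x)}$ and $\gamma'+(1-\gamma')\chi(x/8)$ lie in $[0,1]$, and their derivatives of these orders are at most $C/H$. By \eqref{eq:scale}, substituting $x=mu-z$ gives functions with seminorm at most $Cm^\beta/H=C\,64^\beta$. The product rule and \eqref{eq:factor} now give (C2).

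\emph{Condition (C1).} On the room, $\Phi_\nu(mu-z)\le Cm\le 64CH$. Thus \eqref{eq:factor} gives $F_j\ge4c_0\mu\chi(u)$ for a constant $c_0\le1/8$. Take $G_j=c_0\mu\chi$ and $K_j=(-\frac12,\frac12)^d$.

Since $M\ge c(L/\eps)^{d/\beta}$ and $L/\eps$ is large, $\log\frac M{2\delta}\ge c\log\frac L{\eps\delta}$. By Lemma~\ref{lem:test}, finding the support of $\omega$ requires at least
\begin{equation}\label{eq:lb1}
c\Big(\frac L\eps\Big)^{d/\beta}AH^{d/\beta}\,\frac{BH^2}{\eps^2}\log\frac L{\eps\delta}=c\,N(\eps)\log\frac L{\eps\delta}
\end{equation}
queries in expectation.

\medskip\noindent{\bf Step 3. Rooms that are hard for a non-adaptive algorithm.}
This step is needed only for $\beta>2$, and uses only the last rooms. Let $\psi(u)=\chi(2u)e^{-\|u\|_2^2}$. For $z\in[-\frac12,\frac12]^d$, the cap $D_z=\{u:\psi(u-z)>\gamma\}$ lies in the Euclidean ball of radius $\sqrt{2/H}$ about $z$. A grid of spacing $3/\sqrt H$ thus gives at least $(\sqrt H/3)^d$ disjoint caps.

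Fix a non-adaptive algorithm whose expected number of queries is $n_{\rm tot}<\infty$. In each site, choose the cap $D_{z_j}$ and action $a_j$ that together receive the fewest queries in expectation. Put $W_{j,1}=D_{z_j}\times\{a_j\}$. The union of these sets receives at most $Cn_{\rm tot}/(AH^{d/2})$ queries in expectation, whatever the game.

Let $\omega\in\{0,1\}^M$, and set
\[
F_j=\omega_j\,\mu\,\psi(\cdot-z_j),\qquad G_j=\tfrac14\mu\,\psi(\cdot-z_j).
\]
On $D_{z_j}$, action $a_j$ is a wager with edge $(1-\gamma')F_j(u)$. Where $0<\psi(u-z_j)\le\gamma$, it pays zero and moves to $z_j+(t,0,\dots,0)$, where $t\in[0,\frac12)$ is the unique solution of
\[
\psi(t,0,\dots,0)=\psi(u-z_j)/\gamma.
\]
All other state-action pairs in the room pay zero and lead to the origin.

Action $a_j$ has Q-value $F_j$ throughout the room, and the others have Q-value zero. So \eqref{eq:bellman} and (C2) hold, and (C1) holds with $K_j=\{\psi(\cdot-z_j)>1/2\}$. Changing $\omega_j$ affects only $W_{j,1}$. If the algorithm finds the support, Lemma~\ref{lem:test} with $J=1$ gives
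\begin{equation}\label{eq:lb2}
n_{\rm tot}\ge c\,AH^{d/2}\,\frac M{\mathsf d}\log\frac M{2\delta}\ge c\,\overline N(\eps)\log\frac L{\eps\delta}.
\end{equation}

\noindent{\bf Step 4. Recovering the support from a value.}
Fix a point of $K_j$ in the last room. By (C1), its value is zero if $\omega_j=0$ and at least $6\eps$ otherwise. Any $\hat V$ with $\|\hat V-V^*\|\le\eps$ therefore reveals the support. With \eqref{eq:lb1} and \eqref{eq:lb2}, this proves the theorem for task (a).

\medskip\noindent{\bf Step 5. Recovering the support from a policy.}
Fix $\omega$, and let $\pi$ be the output of an algorithm for task (b). On the probes, define
\[
g(s)=V^*(s)-\sum_a\pi(a|s)Q^*(s,a).
\]
We claim that, with probability at least $1-\delta$, $g\le\eps$ almost everywhere on the probes.

Given probe states $t_1,\dots,t_\ell$, modify the game so that each action $a$ at $t_i$ stays at $t_i$ and pays $Q^*(t_i,a)-\gamma V^*(t_i)\in[-\mu,\mu]$. The same $Q^*$ and $V^*$ solve \eqref{eq:bellman}, so the modified game remains in the class. Its transitions are deterministic if the original ones are. In it, $\pi$ earns $V^*(t_i)-Hg(t_i)$ from $t_i$. An $H\eps$-Nash policy must therefore have $g(t_i)\le\eps$ for every $i$.

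Draw the $t_i$ independently and uniformly from the probes. A run on the original game makes finitely many queries. By Fubini's theorem, for almost every $(t_1,\dots,t_\ell)$ it almost surely queries none of these states. For such tuples, $\pi$ has the same law in the original and modified games. Let $\xi$ be the fraction of the probes, by volume, on which $g>\eps$. Averaging the success guarantee over the $t_i$ gives
\[
\E_\omega\big[(1-\xi)^\ell\big]\ge1-\delta.
\]
Letting $\ell\to\infty$ yields $\Prob_\omega(\xi=0)\ge1-\delta$, which is the claim.

On $K_j$ in the probe, (C1) shows that action $1$ is better than all others by at least $3\eps$ if $\omega_j=0$, and worse by at least $3\eps$ otherwise. When $\xi=0$, the average of $\pi(1|\cdot)$ over $K_j$ is thus at least $2/3$ in the first case and at most $1/3$ in the second. The policy reveals the support, and \eqref{eq:lb1} and \eqref{eq:lb2} apply. \qed

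\section{Proof of Proposition~\ref{prop:interp}}

The value $\Lambda g(s)$ is a convex combination of the values of $g$ at the vertices of a cell containing $s$, and $\Lambda$ reproduces affine functions. Suppose the first derivatives of $g$ are H\"older on that cell, with exponent $\vartheta$ and constant $K$. Subtracting the tangent plane at $s$ gives
\begin{equation}\label{eq:lin}
|\Lambda g(s)-g(s)|\le dKh^{1+\vartheta}.
\end{equation}

\noindent{\bf The case $\beta\le2$.}
If $|f|_\beta\le L$, then $\|\Lambda f-f\|\le dLh^\beta$. This is immediate for $\beta=1$, and follows from \eqref{eq:lin} otherwise. Take $1/h=\lceil(dL/\eta)^{1/\beta}\rceil$.

\medskip\noindent{\bf The case $\beta>2$.}
Fix a block $D$, and write $[g]=\max_{i,j}\sup_D|\partial_i\partial_jg|$. By \eqref{eq:lin}, $|\Lambda g-g|\le d^2h^2[g]$ on $D$.

After rescaling $D$ to the unit cube, $\Pi_D$ is a fixed linear map from $\R^{(k+1)^d}$ into a finite-dimensional space of polynomials. Hence $[\Pi_Dv]\le C_1w^{-2}\max_{X\cap D}|v|$, and
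\begin{equation}\label{eq:gamma}
|\Gamma v|\le d^2C_1m^{-2}\max_{X\cap D}|v|\quad\text{on }D.
\end{equation}
Let $m$ be the least multiple of $k$ with $m^2\ge2d^2C_1H$. Since also $\Gamma\mathbf1=0$, Property~\ref{p:avg} holds.

Now let $|f|_\beta\le L$. Let $t$ be the Taylor polynomial of $f$ of degree $k$ at the center of $D$, and put $g=f-t$. Because $k\ge2$, Taylor's theorem gives $\sup_D|g|\le CLw^\beta$ and $[g]\le CLw^{\beta-2}$. As $\Pi_Dt=t$, we have $\mI t=\Lambda t+t-\Lambda t=t$ on $D$. By \eqref{eq:gamma},
\[
|\mI f-f|\le|\Lambda g-g|+|\Gamma g|\le CLw^\beta m^{-2}\le C_2Lw^\beta/H.
\]
Taking $1/w=\lceil(C_2L/(H\eta))^{1/\beta}\rceil$ gives Property~\ref{p:res}. Finally, since $H\eta\le L$,
\[
|X|=(1+m/w)^d\le CH^{d/2}\Big(\frac L{H\eta}\Big)^{d/\beta},
\]
as required. \qed

\end{document}
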